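# Moment Guided Diffusion with Nonsmooth Moments: Well-Posedness, Blow-Up and Convergence of the Particle Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment Guided Diffusion (MGD), due to Lempereur, Cuvelle-Magar, Coeurdoux, Mallat and Vanden-Eijnden, samples maximum entropy models with a McKean–Vlasov equation whose moments follow a prescribed path. Their basic theorem assumes that a solution exists and that the moment function is twice differentiable. We remove both assumptions. For nondegenerate moment functions whose gradient is almost everywhere continuous and grows at most linearly, which include wavelet scattering spectra, MGD has a unique maximal solution at every positive volatility. Under a coercivity condition, it stops early only if its entropy tends to $-\infty$, and an example shows that this happens. We also prove that the predictor-corrector particle algorithm converges on the whole interval of existence. For asymptotically homogeneous moments and large volatility, the solution is global exactly when the moment path is feasible. It then converges in relative entropy, even if no maximum entropy distribution exists.

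## 1 Introduction

A maximum entropy model describes a random vector $X\in\mathbb R^d$ through finitely many moments $\mathbb E[\phi(X)]\in\mathbb R^r$ [2]. Sampling it with a Markov chain can be very slow. Lempereur et al. [1] proposed to transport noise to the model in unit time, with a diffusion of volatility $\sigma$ whose moments follow those of a stochastic interpolant [3]. The drift depends on the law of the solution through an inverse Gram matrix and the mean of $\Delta\phi$.

Theorem 3.1 of [1] shows that this diffusion has the prescribed moments, provided that it exists and that $\phi$ is twice differentiable. Beyond quadratic $\phi$, existence and convergence as $\sigma\to\infty$ are proved in the last appendix of [1], for constant moments, bounded $C^4$ functions and an added confining potential. Uniqueness, entropy collapse and convergence of the algorithm are left open. The scattering moments [4] used in the applications have discontinuous gradients, so neither theorem covers them.

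We prove these theorems without assuming existence and without second derivatives.

- At every $\sigma>0$, MGD has a unique maximal solution, with an entropy criterion for blow-up (Theorem 3.1). Blow-up does occur, and our growth condition on $\nabla\phi$ cannot be relaxed to a higher power (Proposition 3.2).
- The particle algorithm of [1] converges to this solution as the numbers of particles and time steps grow together (Theorem 3.3).
- For large $\sigma$, the solution is global and converges, whether or not the entropy has a constrained maximizer (Theorem 4.1). For the class considered here, this answers the question in the conclusion of [1] about the case with no maximizer.

Related results mostly concern smooth constraints that are uniformly nondegenerate. A moving constraint on the mean is treated in [5, 6]. Constraints in law and their particle approximations are studied in [7, 8]. Assadek [9] considers one fixed smooth constraint, with a lower bound on the Gram term over the whole constraint set. Yao and Paulin [10] constrain the mean and covariance of a particle system. The nonsmooth case $\phi(x)=|x|$, with a fixed moment and even data, corresponds to the critical case of the polarization model of [11].

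Our uniqueness proof uses Gajewski's semimetric [12, 13] and a logarithmic Grönwall argument in the manner of Yudovich [14]. The particle estimate uses the Fisher information of the joint law, as in the entropy method for hydrodynamic limits [15]. The comparison with a moving constrained equilibrium follows [6].

**Table 1.** Guarantees for MGD beyond quadratic $\phi$.

| Result | Moment function | Moments | Existence | Uniqueness | Algorithm |
|---|---|---|---|---|---|
| [1], Theorem 3.1 | twice differentiable | moving | assumed | – | – |
| [1], last appendix | bounded $C^4$, with confinement | fixed | ✓ | – | – |
| This paper | discontinuous gradient of linear growth | moving | up to blow-up | ✓ | ✓ |

Section 2 fixes the setting. Section 3 treats well-posedness and discretization, Section 4 the large-volatility limit, and Section 5 examples. Proofs are in the appendices.

## 2 Background: The MGD System and Hypotheses

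### 2.1 The MGD System

We write $\langle x\rangle=1+|x|$ and $\mu(f)=\int f\,d\mu$, and view $\nabla\phi$ as an $r\times d$ matrix. The quadratic Wasserstein distance is $\mathcal W_2$. For a fixed $\epsilon\ge0$, set
$$G(\mu)=\mu(\nabla\phi\,\nabla\phi^\top),\qquad \mathcal I(p)=\int|\nabla\log p|^2p,$$
$$H(p)=-\int p\log p,\qquad H_\epsilon(p)=H(p)-\tfrac\epsilon2\,p(|x|^2).$$
Given a moment path $(m_t)_{t\in[0,1]}$, MGD is the equation
$$dX_t=\big(\lambda_t^\top\nabla\phi(X_t)-\sigma^2\epsilon X_t\big)dt+\sqrt2\,\sigma\,dW_t,\qquad X_0\sim p_0,\tag{1}$$
where $p_t$ is the density of $X_t$ and
$$\lambda_t=\eta_t-\sigma^2\theta_t,\qquad G(p_t)\eta_t=\dot m_t,\qquad G(p_t)\theta_t=-\int\nabla\phi\,(\nabla p_t+\epsilon xp_t).\tag{2}$$
Its purpose is to enforce
$$\mathbb E[\phi(X_t)]=m_t.\tag{3}$$
For smooth $\phi$, the last right-hand side in (2) is $\mathbb E[\Delta\phi(X_t)-\epsilon X_t\cdot\nabla\phi(X_t)]$, as in [1]. The original MGD is the case $\epsilon=0$. The case $\epsilon>0$ is its confined version.

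The main example is $m_t=\mathbb E[\phi(I_t)]$, where
$$I_t=\cos(\pi t/2)\,Z+\sin(\pi t/2)\,X\tag{4}$$
and $Z\sim p_0=\mathcal N(0,\mathrm{Id})$ is independent of the data $X$.

### 2.2 Hypotheses

The first two hypotheses are in force throughout, except in Proposition 3.2(b).

**Hypothesis 2.1 (Moment function).** The map $\phi$ is locally Lipschitz. It is $C^1$ on an open set $O$ with Lebesgue-null complement, and $|\nabla\phi(x)|\le L\langle x\rangle$. For every $a\ne0$, $a^\top\nabla\phi\ne0$ almost everywhere.

Outside $O$, $\nabla\phi$ denotes any Borel extension with the same bound.

**Hypothesis 2.2 (Initial law and moment path).** The density $p_0$ has finite variance and entropy. If $\nabla\phi$ is unbounded, then $p_0(e^{c|x|^2})<\infty$ for some $c>0$. The path $m$ is Lipschitz and $m_0=p_0(\phi)$.

This holds for (4) whenever $\mathbb E|X|^2<\infty$. The next hypothesis is used only where stated.

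**Hypothesis 2.3 (Behavior at infinity).**

(i) Either $\epsilon>0$, or $a^\top\phi(x)\ge|x|^2-C$ for some $a$ and $C$.

(ii) $x\cdot\nabla\phi(x)-2\phi(x)=o(|x|^2)$ as $|x|\to\infty$ in $O$.

Condition (ii) holds if each component of $\phi$ is globally Lipschitz or positively homogeneous of degree two.

**Remark 2.4 (Nondegeneracy).** The last condition of Hypothesis 2.1 makes $G(p)$ invertible for every density with finite variance. The fixed-moment theorem of [1] assumes only that the gradients are linearly independent, but its proof uses this invertibility. Independence alone is insufficient. If $\phi\ge0$ is a bump function supported away from $p_0$, the constraint $m_t\equiv0$ fails at once, because the law of $X_t$ has full support.

## 3 Well-Posedness of Moment Guided Diffusion

### 3.1 Existence, Uniqueness and Blow-Up

A *solution on $[0,T]$* consists of a deterministic $\lambda\in L^2(0,T;\mathbb R^r)$ and a weak solution of (1) satisfying (3). By Lemma A.1, it is equivalent to require (2) for almost every $t$.

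**Theorem 3.1 (Well-posedness at every volatility).** *Let $\sigma>0$. There is an interval $\mathcal T$, equal to $[0,1]$ or to $[0,T_*)$ with $0<T_*\le1$, such that MGD has a solution on $[0,T]$ if and only if $T\in\mathcal T$. Moreover:*

*(a) The multiplier $\lambda$ and the law of the process are unique. If $\nabla\phi$ is locally Lipschitz, the solution is strong and pathwise unique.*

*(b) If $\mathcal T=[0,T_*)$, then $p_t(|x|^2)-H(p_t)\to+\infty$ as $t\uparrow T_*$.*

*(c) Under Hypothesis 2.3(i), $\mathcal T=[0,T_*)$ implies $H_\epsilon(p_t)\to-\infty$, and $\mathcal T=[0,1]$ whenever $m$ is constant.*

Appendix B proves uniqueness and Appendix C the rest. The difficulty is that $\theta_t$ depends on $\nabla p_t$, so it need not be continuous in the law, even for total variation. We compare two solutions through their Jensen–Shannon divergence. Since they share their moments, the leading term that contains the difference of their multipliers cancels.

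### 3.2 Obstructions to Existence

The next result, proved in Appendix E, shows that neither the blow-up alternative nor the growth condition can be dropped.

**Proposition 3.2 (Blow-up and nonexistence).** *Let $d=r=1$, $\epsilon=0$, $p_0=\mathcal N(0,1)$ and $\sigma>0$.*

*(a) Let $\phi(x)=x^2/2+6(1-\cos x)$, and let $m$ come from (4) with $X\sim\mathcal N(0,s^2)$. Hypotheses 2.1–2.3 hold, and every $m_t$ has a maximum entropy distribution. If $s>0$ is small enough, then $T_*<1$ and $H(p_t)\to-\infty$.*

*(b) Let $\phi(x)=|x|^q$ with $q>2$, and $m_t=m_0+\kappa t$ with $\kappa$ large enough. Then (1)–(2) has no solution with integrable $\lambda$, finite Gram term and moments $m_t$ on any interval $[0,T]$, $T>0$.*

Part (a) realizes the entropy collapse that [1] was unable to exclude.

### 3.3 Convergence of the Particle Algorithm

Let $h=1/n$ and $t_k=kh$. Draw $y_0^1,\dots,y_0^N$ independently from $p_0$, and let $W^i$ be independent Brownian motions. Denote by $\nu_k$ and $\mu_k$ the empirical measures of $(y_k^i)_i$ and $(x_k^i)_i$. The scheme of [1, Section 3.3] alternates the corrector
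$$e_k=\frac{m_{t_k}-\nu_k(\phi)}h,\qquad G(\nu_k)a_k=e_k,\qquad x_k^i=y_k^i+h\,a_k^\top\nabla\phi(y_k^i),\tag{5}$$
which is skipped initially ($a_0=0$), and the predictor
$$G(\mu_k)\hat\eta_k=\dot m_{t_k},\qquad y_{k+1}^i=x_k^i+h\big(\hat\eta_k^\top\nabla\phi(x_k^i)-\sigma^2\epsilon x_k^i\big)+\sqrt2\,\sigma\,(W^i_{t_{k+1}}-W^i_{t_k}).\tag{6}$$
Our $a_k$ is $-\sigma^2\hat\theta$ in the notation of [1]. Singular systems are solved with the pseudo-inverse. If $\dot m_{t_k}$ does not exist, it is replaced by a difference quotient.

**Theorem 3.3 (Convergence of the algorithm).** *Let $\sigma>0$ and $T\in\mathcal T$. Let $n\to\infty$ with $N\ge cn$ for some fixed $c>0$. Then*
$$\max_{t_k\le T}\mathcal W_2(\mu_k,p_{t_k})\to0\quad\text{in probability.}$$
*If $T=1$ and $m$ is $C^1$ on $[0,1)$, then also*
$$-\sigma^{-2}\sum_{k<n}h\,a_k^\top\dot m_{t_k}\to\int_0^1\theta_t^\top\dot m_t\,dt\quad\text{in probability.}$$

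No bound on the empirical Gram matrices or multipliers is assumed. In Appendix C, the moment error caused by the singularities of $\phi$ is bounded by a small multiple of the joint Fisher information of the particles. Entropy dissipation bounds that information by the corrections themselves, which closes the estimate.

## 4 Maximum Entropy: Global Existence and Convergence

This section assumes Hypothesis 2.3. Let $\mathcal M$ be the set of vectors $p(\phi)$, where $p$ ranges over densities with finite variance and entropy. For $m\in\mathcal M$, let $H_*(m)$ be the supremum of $H_\epsilon(p)$ over those with $p(\phi)=m$. Define
$$U_\theta=\theta^\top\phi+\tfrac\epsilon2|x|^2,\qquad\mathcal Z_\theta=\int e^{-U_\theta},\qquad\pi_\theta=\mathcal Z_\theta^{-1}e^{-U_\theta},\qquad\Lambda_m(\theta)=\log\mathcal Z_\theta+\theta^\top m.$$
By Lemma D.1, $\Lambda_m$ has a unique minimizer $\theta_*(m)$, and for all such $p$ with $p(\phi)=m$,
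$$D_{\rm KL}(p\,\|\,\pi_{\theta_*(m)})=H_*(m)-H_\epsilon(p).\tag{7}$$
Hence $\pi_{\theta_*(m)}$ is the maximum entropy density when one exists. Otherwise it violates the constraint, and it is the generalized maximizer of Topsøe and Csiszár [16, 17]. We write $\theta_t^*=\theta_*(m_t)$, $p_t^*=\pi_{\theta_t^*}$, and $p_t^\sigma$ for the MGD density.

### 4.1 Convergence without a Maximizer

**Theorem 4.1 (Large volatility).** *MGD has a solution on $[0,1]$ for all large $\sigma$ if and only if $m_t\in\mathcal M$ for every $t$. In that case, for every $t_0>0$,*
$$\lim_{\sigma\to\infty}\ \sup_{t_0\le t\le1}D_{\rm KL}(p_t^\sigma\,\|\,p_t^*)=0.$$
*The entropy estimator $H_*^\sigma=H_\epsilon(p_0)+\int_0^1\theta_t^\top\dot m_t\,dt$ of [1] converges to $H_*(m_1)-D_{\rm KL}(p_0\,\|\,p_0^*)$.*

For the interpolant (4), the condition reduces to $m_1\in\mathcal M$. It holds whenever the data have a density with finite variance (Lemma D.1). Together with Theorem 3.3, this shows that the algorithm samples $p_1^*$ in the limit $N,n\to\infty$ followed by $\sigma\to\infty$.

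### 4.2 Rates under Gaussian Tails

**Corollary 4.2 (Rates).** *Assume that $m_t\in\mathcal M$ for all $t$, and that $U_{\theta_1^*}(x)\ge c|x|^2-C$ for some $c>0$. Then there are $c,C>0$ such that, for all large $\sigma$,*
$$D_{\rm KL}(p_1^\sigma\,\|\,p_1^*)\le Ce^{-c\sigma^2}+\frac C{\sigma^2}\int_0^1e^{-c\sigma^2(1-t)}|\dot m_t|^2dt.\tag{8}$$
*For (4), this is $O(\sigma^{-8})$ if $\nabla\phi$ is Lipschitz or the data have finite Fisher information.*

Both results are proved in Appendix D. The rate conjectured in [1] is $\sigma^{-2}$. The exponent $8$ uses $\dot m_1=0$, an endpoint cancellation familiar from adiabatic theory.

The tail condition is automatic when $\epsilon>0$ and $\phi$ is Lipschitz. Subject to Remark 2.4, we thus recover the fixed-moment theorem of [1], with uniqueness and an exponential rate added.

## 5 Nonsmooth Moment Functions

### 5.1 Wavelet Scattering Spectra

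Consider the real and imaginary parts of the scattering moments of [1, Section 6.2], with linearly redundant components deleted. Assume that the wavelet transform is invertible and that each band-pass filter has linearly independent real and imaginary parts.

Every component is locally Lipschitz. It is positively homogeneous of degree two, or even and positively homogeneous of degree one. This gives the growth bound and Hypothesis 2.3(ii). The wavelet energies add up to a positive definite quadratic form, which gives Hypothesis 2.3(i).

It remains to check nondegeneracy. All components are real analytic outside finitely many subspaces of codimension two, except the $\ell^1$ norm $f$ of the low-pass coefficients, if it is included. The complement of these subspaces is connected.

Suppose that $a_0f+g$ has zero gradient on a set of positive measure, where $g$ combines the other components. On a subset of positive measure, $f$ agrees with a nonzero linear form $\ell$. By analyticity, $a_0\ell+g$ is constant. The degree-one part of $g$ is even, so $a_0=0$, and then $g=0$. Hypotheses 2.1 and 2.3 therefore hold.

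### 5.2 Loss of a Moment at Infinity

Let $\epsilon=0$ and $\phi(x)=(x^2,|x|)$ on $\mathbb R$. Take data with a density, put $b=\mathbb E|X|$, and assume $2b^2<\mathbb EX^2<\infty$.

At $\theta=(0,1/b)$, the derivative of $\Lambda_{m_1}$ in the second coordinate vanishes. Its right derivative in the first coordinate is $\mathbb EX^2-2b^2>0$, and it is infinite when that coordinate is negative. Hence $p_1^*(x)=e^{-|x|/b}/2b$, and no maximum entropy distribution exists.

By Theorem 4.1, the output of MGD converges in relative entropy to this Laplace law, although its second moment is $\mathbb EX^2$ for every large $\sigma$. The excess escapes to infinity, as mass does in the supercritical Becker–Döring equations [18].

## 6 Conclusion

MGD is well posed for scattering moments, and its particle algorithm converges as long as the solution exists. In general a solution can be lost through entropy collapse. Under Hypothesis 2.3, a large volatility prevents this along every feasible moment path.

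Some limitations remain. Theorem 3.3 gives no rate and does not cover $N/n\to0$. Our constants may depend on the dimension and on energy barriers. We obtain no rate in $\sigma$ without Gaussian tails. Quartic moments are not covered, and Proposition 3.2(b) shows that they require a restriction on the moment path.

## Appendix A. Entropy Identities

We use three standard facts, valid in any dimension.

**(F1)** Let $(\mu_t)_{t\le T}$ be a weakly continuous curve of probability measures solving $\partial_t\mu+\nabla\cdot(b\mu)=\sigma^2\Delta\mu$. Assume that $\int_0^T\mu_t(|b_t|^2)dt<\infty$ and that $\mu_0$ has finite variance and entropy. Then the $\mu_t$ are the marginals of a weak solution of $dX=b_t(X)dt+\sqrt2\sigma dW$ [19, Theorem 2.5]. Each has a density with finite variance and entropy, and $\int_0^T\mathcal I(\mu_t)dt<\infty$ ([20]; see also [21, Section 7.4]).

**(F2)** Let $(p_t)$ be a weakly continuous curve of densities with finite variance and entropy. Assume that $\partial_tp+\nabla\cdot(pv)=0$ and $\int_0^T(p_t(|v_t|^2)+\mathcal I(p_t))dt<\infty$. Then $H(p_t)$ is absolutely continuous, with derivative $-\int\nabla p_t\cdot v_t$ [22, Sections 10.1.2 and 10.4].

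**(F3)** Two weak solutions of the SDE in (F1), with the same initial law and with $\int_0^T|b_t(X_t)|^2dt<\infty$ almost surely, have the same law [23, Proposition 5.3.10].

Applying (F2) with $v=b-\sigma^2\nabla\log\mu$ gives, in the setting of (F1),
$$\sigma^2\int_0^T\mathcal I(\mu_t)\,dt\le2H(\mu_T)-2H(\mu_0)+\sigma^{-2}\int_0^T\mu_t(|b_t|^2)\,dt.\tag{9}$$

For a density $p$ with finite variance and Fisher information, define $\theta(p)$ by the last equation in (2), and put
$$\mathcal R=\nabla\log p+\nabla U_{\theta(p)},\qquad\mathcal D(p)=p(|\mathcal R|^2).$$
By construction, $\mathcal R$ is orthogonal in $L^2(p)$ to every $\nabla\phi_i$.

**Lemma A.1 (Moments and entropy).** *Let $X$ solve (1) with $\lambda\in L^2(0,T)$. Then (F1) applies, and (3) is equivalent to (2) for almost every $t$. When they hold,*
$$\frac d{dt}H_\epsilon(p_t)=\theta_t^\top\dot m_t+\sigma^2\mathcal D(p_t).\tag{10}$$

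*Proof.* Grönwall's lemma gives
$$\sup_{t\le T}\langle X_t\rangle\le C\big(\langle X_0\rangle+\sup_{t\le T}|W_t|\big),\tag{11}$$
where $C$ depends on $\lambda$ only through a bound on $\|\lambda\|_{L^1}$. So (F1) applies and $t\mapsto p_t$ is $\mathcal W_2$-continuous. The continuity equation holds with velocity
$$v_t=(\lambda_t+\sigma^2\theta(p_t))^\top\nabla\phi-\sigma^2\mathcal R_t.\tag{12}$$
By truncation, mollification and dominated convergence, it can be tested against $\phi$ and $|x|^2$. Hence $\frac d{dt}p_t(\phi)=G(p_t)(\lambda_t+\sigma^2\theta(p_t))$, which proves the equivalence. By (F2),
$$\frac d{dt}H_\epsilon(p_t)=\int(\theta_t^\top\nabla\phi-\mathcal R_t)\cdot(\eta_t^\top\nabla\phi-\sigma^2\mathcal R_t)\,p_t,$$
and orthogonality gives (10). ∎

Let $\mathcal S_M$ be the set of densities with $p(|x|^2)\le M$ and $H(p)\ge-M$. It is tight, uniformly integrable and closed under weak convergence. In particular, it is weakly compact in $L^1$.

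**Lemma A.2 (A smooth test field).** *For each $M$ there are $c,C>0$ and $g\in C_c^\infty(\mathbb R^d;\mathbb R^{r\times d})$ such that, for all $p\in\mathcal S_M$ and $a\in\mathbb R^r$,*
$$a^\top G(p)a\ge c|a|^2,\qquad a^\top p(g\nabla\phi^\top)a\ge c|a|^2.$$
*If also $\mathcal I(p)<\infty$, then $|\theta(p)|\le C(1+\sqrt{\mathcal D(p)})$.*

*Proof.* Choose a ball $B$ that has mass at least $1/2$ under every $p\in\mathcal S_M$. The function $(a,p)\mapsto\int_B|a^\top\nabla\phi|^2p$ is continuous and positive on the compact set $\{|a|=1\}\times\mathcal S_M$. It is therefore at least some $2c>0$.

Approximate $\mathbf 1_B\nabla\phi$ boundedly and almost everywhere by smooth fields supported in a fixed ball. By uniform integrability, one of them is a suitable $g$. Finally, integration by parts gives
$$p(g\nabla\phi^\top)\,\theta(p)=p(g\mathcal R+\nabla\cdot g-\epsilon gx),$$
which bounds $\theta(p)$. ∎

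## Appendix B. Uniqueness

We prove Theorem 3.1(a). Let $(p,\lambda)$ and $(q,\lambda')$ be two solutions on $[0,T]$, with velocities $v,v'$ given by (12) and scores $\xi=\nabla\log p$, $\xi'=\nabla\log q$. By continuity, both remain in some $\mathcal S_M$. Let $g$ be given by Lemma A.2.

**Step 1: The Jensen–Shannon divergence.** Set $s=p+q$, $\omega=pq/s$ and $z=(p-q)/s$, with $\omega=z=0$ where $s=0$. Then
$$J:=2H(s/2)-H(p)-H(q)=\int\frac s2\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big]\ge\frac12\int z^2s.$$
By convexity of the kinetic energy and of the Fisher information, (F2) applies to $s/2$ with velocity $(pv+qv')/s$. It also applies to $p$ and $q$. Hence
$$\dot J=\int\omega\,u\cdot w,\qquad w=\xi-\xi',\qquad u=v-v'=\ell^\top\nabla\phi-\sigma^2w,\qquad\ell=\lambda-\lambda'.$$
Writing $\|u\|_\omega^2=\int\omega|u|^2$, we obtain
$$\sigma^2\dot J=-\|u\|_\omega^2+\ell^\top\int\omega\,\nabla\phi\,u.\tag{13}$$

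**Step 2: Two cancellations.** Define
$$A^2=1+\mathcal I(p)+\mathcal I(q)+p(|v|^2)+q(|v'|^2),\qquad Q^2=\int(1+|\nabla\phi|^2)z^2s.$$
The function $A^2$ is integrable in time. For any vector fields $f,f'$,
$$pf-qf'=2\omega(f-f')+z(pf+qf').\tag{14}$$
The two solutions have the same moments, so $\int\nabla\phi\,(pv-qv')=0$. Integration by parts gives $\int g\,(p\xi-q\xi')=-\int(\nabla\cdot g)zs$. Inserting (14) in both identities and using Cauchy–Schwarz,
$$\Big|\int\omega\,\nabla\phi\,u\Big|+\Big|\int\omega\,gw\Big|\le CAQ.\tag{15}$$

**Step 3: The multipliers.** Since $\omega=p(1-z)/2$,
$$\int\omega\,g\nabla\phi^\top=\tfrac12\,p(g\nabla\phi^\top)+O(\sqrt J).$$
This matrix has a uniformly bounded inverse while $J\le J_0$, for a small constant $J_0$. Its product with $\ell$ is $\int\omega\,gu+\sigma^2\int\omega\,gw$. Therefore $|\ell|\le C(\|u\|_\omega+AQ)$. By (13), (15) and Young's inequality,
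$$\dot J\le CA^2Q^2\qquad\text{while }J\le J_0.$$

**Step 4: Conclusion.** If $\nabla\phi$ is bounded, then $Q^2\le CJ$. Otherwise Hypothesis 2.2 and (11) give uniform Gaussian tails, so $Q^2\le CR^2J+Ce^{-cR^2}$ for all $R\ge1$. In both cases $Q^2\le CJ\log(1/J)$, after decreasing $J_0$.

Since $J(0)=0$, Osgood's lemma gives $J\equiv0$. Thus $p=q$, and $\lambda=\lambda'$ by (2). The path laws agree by (F3). If $\nabla\phi$ is locally Lipschitz, Picard iteration and (11) solve (1) uniquely, path by path, for this $\lambda$. ∎

## Appendix C. The Particle Scheme and Existence

Fix $\sigma>0$ and assume $Nh\ge c$. Fix a $\mathcal W_2$-compact set $\mathcal K$ of absolutely continuous measures containing $p_0$, and let $\mathcal K^\delta$ be its closed $\delta$-neighborhood.

The function $\nabla\phi\nabla\phi^\top$ is continuous almost everywhere and has quadratic growth. So $G$ is $\mathcal W_2$-continuous at every point of $\mathcal K$, and $G^{-1}$ is bounded on some $\mathcal K^{\delta_0}$. Second moments are bounded there as well.

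In Steps 1–3, $C$ is independent of $N$, $h$ and a parameter $\kappa\in(0,1)$, whereas $C_\kappa$ may depend on $\kappa$.

### Step 1: Isolating the Singularities

**Lemma C.1 (Splitting).** *There are $\delta\in(0,\delta_0]$, a decomposition $\phi=\tilde\phi+\psi$ with $\tilde\phi\in C_c^\infty$, and a continuous function $\chi$ such that*
$$|\nabla\psi|\le\chi\le C\langle x\rangle\ \text{ everywhere},\qquad\mu(\chi^2)\le\kappa^2\ \text{ for all }\mu\in\mathcal K^\delta.$$

*Proof.* Mollify $\phi$ at scale $1/j$ and cut it off at scale $j$ to obtain $\phi^j$. Then $|\nabla\phi-\nabla\phi^j|\le C\langle x\rangle$ uniformly in $j$, and $\nabla\phi^j\to\nabla\phi$ locally uniformly on $O$.

Take $\zeta_l\in C_c(O;[0,1])$ increasing to $\mathbf 1_O$, and set
$$\chi=\zeta_l|\nabla\phi-\nabla\phi^j|+C(1-\zeta_l)\langle x\rangle.$$
By Dini's theorem, $\mu((1-\zeta_l)^2\langle x\rangle^2)\to0$ uniformly on $\mathcal K$. Choose $l$, then $j$, so that $\mu(\chi^2)<\kappa^2$ on $\mathcal K$. This persists on a neighborhood, by continuity. Take $\tilde\phi=\phi^j$. ∎

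### Step 2: A Fisher Information Bound

**Lemma C.2 (Empirical divergence).** *Let $u$ be a $C^1$ vector field with $|\nabla u|\le Ch^{-1/2}\langle x\rangle$. Assume that $\nabla\cdot u$ is locally Lipschitz, with $|\nabla(\nabla\cdot u)|\le Ch^{-1}\langle x\rangle$. Let $\mathbf Y=(Y^1,\dots,Y^N)$ have joint density $P$ and empirical measure $\nu$, with $\mathbb E|\mathbf Y|^2\le CN$. Put $F=\nu(\nabla\cdot u)$ and $V=\kappa^2+\nu(|u|^2)$. Then*
$$\mathbb E\Big[\frac{F^2}V\Big]\le\frac{2\,\mathcal I(P)}N+\frac C{\kappa^2Nh}.$$

*Proof.* We may assume $\mathcal I(P)<\infty$. The quantity $A^2=\mathbb E[F^2/V]$ is finite. On $\mathbb R^{Nd}$, consider the field $\mathbf U=\frac F{NV}(u(y^i))_i$. It satisfies $|\mathbf U|^2\le F^2/(NV)$ and
$$\nabla\cdot\mathbf U=\frac{F^2}V+\frac1{NV}\sum_iu(y^i)\cdot\nabla_iF-\frac F{NV^2}\sum_iu(y^i)\cdot\nabla_iV.$$
Let $B^2=\nu(\langle x\rangle^2)$. Since $|\nabla_iF|\le C\langle y^i\rangle/(Nh)$, the second term has modulus at most $CB/(\kappa Nh)$.

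Since $\max_i\langle y^i\rangle\le\sqrt NB$, we have $|\nabla_iV|\le CB|u(y^i)|/\sqrt{Nh}$. The third term therefore has modulus at most $\frac{|F|}{\sqrt V}\frac{CB}{\kappa\sqrt{Nh}}$.

Thus $\mathbf U\in L^2(P)$ and $\nabla\cdot\mathbf U\in L^1(P)$. Integration by parts gives
$$\mathbb E[\nabla\cdot\mathbf U]=-\mathbb E[\mathbf U\cdot\nabla\log P]\le A\sqrt{\mathcal I(P)/N}.$$
Consequently
$$A^2\le A\sqrt{\mathcal I(P)/N}+\frac C{\kappa Nh}+\frac{CA}{\kappa\sqrt{Nh}},$$
and Young's inequality concludes. ∎

### Step 3: The Energy of the Corrector

For $\rho>0$, let $\tau$ be the first index $k$ at which
$$k=n,\qquad\text{or}\qquad\nu_k\notin\mathcal K^{\delta/2},\qquad\text{or}\qquad h|e_k|>\rho.$$
Set $S=\sum_{k\le\tau}h|e_k|^2$ and $S'=\sum_{k<\tau}h|e_k|^2$. For fixed $h$, the variable $S'$ is bounded.

**Lemma C.3 (Corrector bound).** *One can choose $\kappa$ and $\rho$ so that $\mathbb ES$ is bounded uniformly over small $h$ and $N\ge c/h$.*

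*Proof.* Let $k<\tau$. Then $|a_k|\le C|e_k|$, so $\mathcal W_2(\mu_k,\nu_k)\le Ch|e_k|\le C\rho$. For $\rho$ small, depending on $\kappa$, we get $\mu_k\in\mathcal K^\delta$ and $|\hat\eta_k|\le C$. Hence
$$y_{k+1}^i=y_k^i+h\beta_k^i+\sqrt2\sigma(W^i_{t_{k+1}}-W^i_{t_k}),\qquad|\beta_k^i|\le C(1+|e_k|)\langle y_k^i\rangle,\tag{16}$$
where $\beta_k^i=a_k^\top\nabla\phi(y_k^i)+\hat\eta_k^\top\nabla\phi(x_k^i)-\sigma^2\epsilon x_k^i$.

Let $P_t=e^{t\sigma^2\Delta}$. Moving each $y_k^i$ by $sh\beta_k^i$, with $s\in[0,1]$, and then applying $P_t$ with $t\le h$, displaces $\nu_k$ by at most $C(\rho+\sqrt h)$. For $\rho$ and $h$ small, all the resulting measures lie in $\mathcal K^\delta$.

*One step of the scheme.* Conditioning on the past,
$$\nu_{k+1}(\phi)=\frac1N\sum_iP_h\phi(y_k^i+h\beta_k^i)+\Xi_{k+1}.$$
The term $\Xi_{k+1}$ is conditionally centered. Its conditional variance is at most $Ch/N$, by the Gaussian Poincaré inequality. Lemma C.1 gives
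$$|\nabla P_h\phi(y+sh\beta)-\nabla\phi(y)|\le C_\kappa(h|\beta|+\sqrt h)+P_h\chi(y+sh\beta)+\chi(y).$$
The root mean square of the right side over the particles is at most $3\kappa$, for $\rho$ and $h$ small. Moreover, $\frac1N\sum_i\nabla\phi(y_k^i)\beta_k^i=G(\nu_k)a_k+O(1)$ and $|P_h\tilde\phi-\tilde\phi|\le C_\kappa h$. Integrating over $s$, we find
$$\big|\nu_{k+1}(\phi)-\nu_k(\phi)-hG(\nu_k)a_k-\nu_k(P_h\psi-\psi)-\Xi_{k+1}\big|\le h(C_\kappa+C\kappa|e_k|).$$
By (5), $\nu_k(\phi)+hG(\nu_k)a_k$ equals $m_{t_k}$ for $k\ge1$, and $m_0-he_0$ for $k=0$. Also,
$$P_h\psi-\psi=h\sigma^2\,\nabla\cdot u,\qquad u=\frac1h\int_0^hP_t\nabla\psi\,dt.$$
With $F_k=\nu_k(\nabla\cdot u)$, and since $m$ is Lipschitz,
$$|e_{k+1}|\le C_\kappa+C\kappa|e_k|+\sigma^2|F_k|+h^{-1}|\Xi_{k+1}|+\mathbf 1_{k=0}|e_0|.\tag{17}$$

Each row of $u$ satisfies the assumptions of Lemma C.2. Indeed, $|\nabla P_t\nabla\psi|\le Ct^{-1/2}\langle x\rangle$ gives the first bound, and $\nabla\cdot u=(P_h\psi-\psi)/(h\sigma^2)$ gives the second. By Jensen's inequality, $\nu_k(|u|^2)\le\kappa^2$ for $k<\tau$.

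*The joint Fisher information.* Let $\mathbf Y_t\in\mathbb R^{Nd}$ start at $(y_0^i)_i$ and be driven by the noise $\sqrt2\sigma(W^i)_i$. Give it the drift $2\cdot\mathbf 1_{k<\tau}(\beta_k^i)_i$ on $[t_k,t_k+h/2)$, and no drift on $[t_k+h/2,t_{k+1})$. Then $\mathbf Y_{t_k}=(y_k^i)_i$ for $k\le\tau$.

We have $\mathbb E|\mathbf Y_{t_k}|^2\le CN$ for all $k$. Before $\tau$, this follows from $\nu_k\in\mathcal K^{\delta_0}$. From $\tau$ on, the process differs only by a Brownian increment from $(y_{\tau-1}^i+h\beta_{\tau-1}^i)_i$, or from its initial value if $\tau=0$. In particular, $H(\mathbf Y_1)\le CN$.

By Itô's formula, the law of $\mathbf Y_t$ solves a Fokker–Planck equation whose drift is the conditional mean of the drift above given $\mathbf Y_t$. By (16), its energy is at most $CN(1+\mathbb ES')$. On each second half-step the law follows the heat flow, which decreases Fisher information. Thus (9) yields
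$$\sum_{k=1}^nh\,\mathcal I(\mathbf Y_{t_k})\le2\int_0^1\mathcal I(\mathbf Y_t)\,dt\le CN(1+\mathbb ES').$$

*Closing the estimate.* On $\{k<\tau\}$ we have $V\le2\kappa^2$ in Lemma C.2. For $k=0$, the bound on $\nabla u$ gives $h\,\mathbb E|F_0|^2\le C$ directly. Therefore
$$\mathbb E\sum_{k<\tau}h|F_k|^2\le C+C\kappa^2\,\mathbb ES'.$$
Both $h\,\mathbb E|e_0|^2$ and $\mathbb E\sum_{k<\tau}h^{-1}|\Xi_{k+1}|^2$ are at most $C/(Nh)$. Squaring (17) and summing gives
$$\mathbb ES'\le\mathbb ES\le C_\kappa+C\kappa^2\,\mathbb ES'.$$
Choose $\kappa$ with $C\kappa^2\le1/2$. ∎

### Step 4: Passing to the Limit

**Lemma C.4 (Limits are solutions).** *Let $h_j\to0$ and $N_jh_j\ge c$. Let $B_j$ be events with $\inf_j\mathbb P(B_j)>0$. Along a subsequence, there are outcomes in $B_j$ and a solution $(\bar p,\lambda)$ on some $[0,\bar T]$, $\bar T>0$, such that at these outcomes:*

*(i) $t_\tau\to\bar T$ and $\max_{k\le\tau}\big(\mathcal W_2(\nu_k,\bar p_{t_k\wedge\bar T})+h|e_k|\big)\to0$;*

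*(ii) the step functions $(a_k+\hat\eta_k)\mathbf 1_{k<\tau}$ converge weakly in $L^2(0,\bar T)$ to $\lambda$;*

*(iii) either $\tau=n$ for all $j$, or $\bar p_{\bar T}\notin\mathcal K$.*

*Proof.* For $f\in C_c^\infty$ and $k\le\tau$, Taylor's formula and (16) give
$$\nu_k(f)-\nu_0(f)=\sum_{l<k}h\Big[\sigma^2\nu_l(\Delta f)+\frac1N\sum_i\beta_l^i\cdot\nabla f(y_l^i)\Big]+M_k^f+O\big(h(1+S)\big).\tag{18}$$
Here $M^f$ is a martingale stopped at $\tau$, and $\mathbb E\max_k|M_k^f|^2\le C_f/N$ by Doob's inequality.

*Choice of outcomes.* Let $\Gamma^i=\langle y_0^i\rangle+\|W^i\|_{C^{1/3}}$. Choose an increasing superlinear $\Psi\ge0$ with $\mathbb E\Psi((\Gamma^i)^2)<\infty$. By Lemma C.3, $S+\frac1N\sum_i\Psi((\Gamma^i)^2)$ has bounded expectation. Also, $\mathcal W_2(\nu_0,p_0)$ and $\max_k|M_k^f|$ tend to zero in probability.

By Markov's inequality and a diagonal argument, we can pick outcomes in $B_j$ along which the first quantity is bounded and the others tend to zero, for all $f$ in a countable $C^2$-dense family. The rest of the argument is deterministic.

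*Compactness.* The discrete Grönwall lemma and Cauchy–Schwarz, applied to (16), give
$$|y_k^i|\le C\Gamma^i,\qquad|y_k^i-y_l^i|\le C\Gamma^i|t_k-t_l|^{1/3}\qquad(k,l\le\tau).$$
So the $\nu_k$, $k\le\tau$, lie in a $\mathcal W_2$-compact set and are equicontinuous in time. Arzelà–Ascoli provides a continuous limit $\bar p$ on $[0,\bar T]$, with $\bar p_0=p_0$. Since $h|e_k|\le\sqrt{hS}\to0$, we obtain (i) and $\bar p_t(\phi)=m_t$.

The third stopping condition is eventually inactive. Along a subsequence, either $\tau=n$, or $\bar p_{\bar T}$ is at distance at least $\delta/2$ from $\mathcal K$. This proves (iii) and $\bar T>0$.

*Identification.* Consider the vector measures equal to $\frac1N\sum_i\beta_k^i\delta_{y_k^i}\,dt$ on $[t_k,t_{k+1})$, for $k<\tau$. Their action on a test field is at most $C$ times its norm in $L^2(\nu_k\,dt)$. By the Riesz theorem, a subsequential limit has the form $b_t\bar p_t\,dt$ with $b\in L^2(\bar p_t\,dt)$. By (18), $\bar p$ satisfies the assumptions of (F1), so every $\bar p_t$ has a density.

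The discontinuities of $\nabla\phi$ are therefore $\bar p_t$-null. For $t<\bar T$ and $k=\lfloor t/h\rfloor$, both $\nu_k(\nabla\phi\nabla f)$ and $\mu_k(\nabla\phi\nabla f)$ converge boundedly to $\bar p_t(\nabla\phi\nabla f)$. In the predictor terms of (18), replacing $\nabla f(y_k^i)$ by $\nabla f(x_k^i)$ changes the bracket by $O(h|e_k|)$.

Extract weak $L^2$ limits of $a_k\mathbf 1_{k<\tau}$ and $\hat\eta_k\mathbf 1_{k<\tau}$, and call their sum $\lambda$. Then (18) converges to the Fokker–Planck equation of (1). By (F1), $\bar p$ consists of the marginals of a weak solution of (1). ∎

### Step 5: Proofs of Theorems 3.1 and 3.3

*The maximal interval.* Let $\mathcal T$ consist of $0$ and the times $T$ such that a solution exists on $[0,T]$. For $T\in\mathcal T$ with $T<1$, apply Lemma C.4 with $\mathcal K=\{p_t:t\le T\}$ and with $B_j$ the whole space. Uniqueness and (iii) give $\bar T>T$. Hence $\mathcal T$ has the stated form.

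*The blow-up criterion.* Suppose $\mathcal T=[0,T_*)$, and let $\mathcal E_t=p_t(|x|^2)-H(p_t)$. Since $H(p)\le\frac12p(|x|^2)+C$, the function $\mathcal E$ is bounded below, and $\mathcal E_t\le M$ places $p_t$ in some $\mathcal S_{M'}$. There, Lemma A.2 and (12) give $p_t(|v_t|^2)\le C(1+\mathcal D(p_t))$. With (10), we obtain
$$\dot{\mathcal E}_t\le C_M-\tfrac12\sigma^2\mathcal D(p_t)\qquad\text{while }\mathcal E_t\le M.$$
Assume that $\mathcal E_t$ does not tend to $+\infty$. Then $\mathcal E_t\le M-1$ at times arbitrarily close to $T_*$, for some $M$. The inequality shows that $\mathcal E$ is bounded on $[0,T_*)$, and then that $\int_0^{T_*}\mathcal D(p_t)dt<\infty$.

By Lemma A.2, $\lambda\in L^2(0,T_*)$. By (11), the $\mathcal W_2$-closure $\mathcal K$ of $\{p_t:t<T_*\}$ is compact. It lies in some $\mathcal S_{M'}$, so its elements have densities. Lemma C.4 gives a solution with $\bar T=1$ or $\bar p_{\bar T}\notin\mathcal K$. Both are impossible, since $\bar T<T_*$ and $\bar p=p$. This proves (b).

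Under Hypothesis 2.3(i), bounded moments and a lower bound on $H_\epsilon(p)$ place $p$ in some $\mathcal S_M$. So (b) implies $H_\epsilon(p_t)\to-\infty$. For constant $m$, (10) excludes this. This proves (c). ∎

*Convergence of the algorithm.* Take $\mathcal K=\{p_t:t\le T\}$. If either convergence in Theorem 3.3 fails, there are events $B_j$, with probabilities bounded below, on which the corresponding error exceeds a fixed positive number. Apply Lemma C.4 to these events.

By uniqueness and (iii), $\bar p=p$ on $[0,T]$, and $t_k\le T$ implies $k\le\tau$ for large $j$. By (i), these $\nu_k$ eventually lie in $\mathcal K^{\delta_0}$, so $\mathcal W_2(\mu_k,\nu_k)\le Ch|e_k|$. Thus the first error tends to zero at the chosen outcomes.

In the setting of the second statement, the step functions $\dot m_{t_k}$ and $\hat\eta_k$ converge boundedly and almost everywhere to $\dot m$ and $\eta$. By (ii), $a_k$ converges weakly to $\lambda-\eta=-\sigma^2\theta$. So the second error tends to zero as well. Either way we have a contradiction. ∎

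## Appendix D. The Large-Volatility Limit

### D.1 Static Results

**Lemma D.1 (Duality).** *The set $\mathcal M$ is open and convex, and it contains $p(\phi)$ for every density $p$ with finite variance. For $m\in\mathcal M$, $\Lambda_m$ has a unique minimizer $\theta_*(m)$, its minimum is $H_*(m)$, and (7) holds. The function $H_*$ is $C^1$, with gradient $\theta_*$.*

*Proof.* Let $\mathcal C$ be the closed convex hull of $\phi(\mathbb R^d)$. If $p(\phi)$ is not interior to $\mathcal C$, a supporting hyperplane gives $a\ne0$ with $a^\top\phi$ constant $p$-almost everywhere. This contradicts Hypothesis 2.1. Conversely, $\mathcal M$ is convex and dense in $\mathcal C$, so it contains the interior of $\mathcal C$. Thus $\mathcal M$ equals that interior.

The function $H_*$ is concave, and finite by Hypothesis 2.3(i). If $p(\phi)=m$ and $\mathcal Z_\theta<\infty$, then
$$D_{\rm KL}(p\,\|\,\pi_\theta)=\Lambda_m(\theta)-H_\epsilon(p),\tag{19}$$
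so $\Lambda_m\ge H_*(m)$. If $\theta$ is a supergradient of $H_*$ at $m$, then $H_\epsilon(p)-\theta^\top p(\phi)\le H_*(m)-\theta^\top m$ for every $p$. Take $p\propto e^{-U_\theta}\mathbf 1_{|x|\le R}$ and let $R\to\infty$. This gives $\Lambda_m(\theta)\le H_*(m)$.

By Hölder's inequality and nondegeneracy, $\Lambda_m$ is strictly convex where it is finite. So the minimizer and the supergradient are unique. A concave function with unique supergradients is $C^1$. ∎

**Lemma D.2 (Small dissipation).** *Let $p_j\in\mathcal S_M$ satisfy $\mathcal D(p_j)\to0$ and $p_j(\phi)\to m\in\mathcal M$. Then $\theta(p_j)\to\theta_*(m)$ and $H_\epsilon(p_j)\to H_*(m)$.*

*Proof.* By Lemma A.2, $\theta_j=\theta(p_j)$ is bounded, and hence so is $\mathcal I(p_j)$. Take any subsequence. By Rellich's theorem and tightness, along a further subsequence $\theta_j\to\theta$ and $f_j=\sqrt{p_j}\to f$ in $L^2$, almost everywhere, and weakly in $H^1$.

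Since $2\nabla f_j+f_j\nabla U_{\theta_j}\to0$ in $L^2$, the function $fe^{U_\theta/2}$ is constant. Thus $f^2=\pi_\theta$, which has finite variance by Fatou's lemma.

Sobolev's inequality bounds $p_j$ in some $L^q$ with $q>1$. Together with the variance bound, this makes $p_j\log p_j$ uniformly integrable and tight. Hence $H(p_j)\to H(\pi_\theta)$.

Individual moments may be lost at infinity, but the energy is not. Testing $\mathcal R$ against $x$ gives
$$p_j(x\cdot\nabla U_\theta)\to d=\pi_\theta(x\cdot\nabla U_\theta).$$
By Hypothesis 2.3(ii), $2U_\theta-x\cdot\nabla U_\theta$ is locally bounded and $o(|x|^2)$, so its integrals converge too. Therefore $p_j(U_\theta)\to\pi_\theta(U_\theta)$, and $D_{\rm KL}(p_j\,\|\,\pi_\theta)\to0$.

By (19), $H_\epsilon(p_j)\to\Lambda_m(\theta)\ge H_*(m)$. On the other hand, $H_\epsilon(p_j)\le H_*(p_j(\phi))\to H_*(m)$. So equality holds and $\theta=\theta_*(m)$. ∎

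### D.2 Proof of Theorem 4.1

Necessity follows from Lemma A.1. Assume that $m_t\in\mathcal M$ for all $t$, and let $\sigma\ge1$. Constants are now independent of $\sigma$. On $\mathcal T$, set $\mathcal D_t=\mathcal D(p_t)$ and
$$K_t=H_*(m_t)-H_\epsilon(p_t)=D_{\rm KL}(p_t\,\|\,p_t^*).$$
While $K_t\le K_0+1$, the density $p_t$ lies in a fixed $\mathcal S_M$. By (10) and Lemma A.2,
$$\dot K_t=(\theta_t^*-\theta_t)^\top\dot m_t-\sigma^2\mathcal D_t\le C_0-\tfrac12\sigma^2\mathcal D_t.\tag{20}$$
The moment path is compact in $\mathcal M$. So Lemma D.2 gives, for each $\kappa>0$, a number $\gamma_\kappa>0$ such that in this regime
$$\mathcal D_t\le\gamma_\kappa\quad\Longrightarrow\quad K_t<\kappa\ \text{ and }\ |\theta_t-\theta_t^*|<\kappa.\tag{21}$$
If $\sigma^2\gamma_\kappa\ge4C_0$, then $\dot K_t\le-\sigma^2\gamma_\kappa/4$ almost everywhere on $\{\kappa\le K_t\le K_0+1\}$.

With $\kappa=1/2$, this gives $K_t\le\max(K_0,1/2)$ on $\mathcal T$. Theorem 3.1(c) then gives $\mathcal T=[0,1]$. With general $\kappa$, it gives $K_t\le\kappa$ for $t\ge4K_0/(\sigma^2\gamma_\kappa)$, which is the stated convergence.

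Integrating (20) gives $\int_0^1\mathcal D_t\,dt\le C\sigma^{-2}$. By (21) and Lemma A.2, $|\theta_t-\theta_t^*|\le\kappa+C_\kappa\sqrt{\mathcal D_t}$. Hence $\theta\to\theta^*$ in $L^2(0,1)$, and
$$\int_0^1\theta_t^\top\dot m_t\,dt\to H_*(m_1)-H_*(m_0).$$
Together with (7), this gives the limit of $H_*^\sigma$. ∎

### D.3 Proof of Corollary 4.2

**Step 1: A uniform logarithmic Sobolev inequality.** This is a Lyapunov argument of the type in [24]. For $\theta$ in a small closed ball $B$ around $\theta_1^*$, both $U_\theta$ and $x\cdot\nabla U_\theta$ are at least $c|x|^2-C$.

Let $q$ be a density with finite variance and Fisher information, and write $\mathcal I_\theta(q)=q(|\nabla\log q+\nabla U_\theta|^2)$. Integration by parts gives $q(x\cdot\nabla U_\theta)\le d+\sqrt{q(|x|^2)\mathcal I_\theta(q)}$. Hence
$$q(|x|^2)\le C(1+\mathcal I_\theta(q)).\tag{22}$$
The Gaussian logarithmic Sobolev inequality and the growth bounds on $U_\theta$ now give the defective inequality $D_{\rm KL}(q\,\|\,\pi_\theta)\le C(1+\mathcal I_\theta(q))$.

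For $q\propto f^2\pi_\theta$, (22) reads $\pi_\theta(|x|^2f^2)\le C_1\pi_\theta(f^2+|\nabla f|^2)$. Let $R^2=2C_1$, and subtract from $f$ its average on the ball of radius $R$. Outside this ball, the integral of $f^2\pi_\theta$ is at most $\frac12\pi_\theta(f^2+|\nabla f|^2)$. Inside, it is at most $C\pi_\theta(|\nabla f|^2)$, by the Poincaré inequality on a ball. So $\pi_\theta$ satisfies a Poincaré inequality.

A defective logarithmic Sobolev inequality and a Poincaré inequality imply a tight one, whose constant depends only on theirs [25, Proposition 5.1.3]. Thus $D_{\rm KL}(q\,\|\,\pi_\theta)\le C\mathcal I_\theta(q)$, uniformly over $\theta\in B$.

**Step 2: The differential inequality.** For $t$ in some interval $[t_1,1]$ with $t_1<1$, $\theta_t^*$ lies in the concentric ball of half the radius. By (21), $\theta_t\in B$ whenever $\mathcal D_t$ is below a fixed threshold.

On $B$, the Hessian of $\Lambda_{m_t}$ is the covariance of $\phi$ under $\pi_\theta$, which is uniformly positive definite. By (19),
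$$K_t+c|\theta_t-\theta_t^*|^2\le K_t+\Lambda_{m_t}(\theta_t)-\Lambda_{m_t}(\theta_t^*)=D_{\rm KL}(p_t\,\|\,\pi_{\theta_t})\le C\mathcal D_t.$$
Above the threshold, the left side is still at most $C\mathcal D_t$, by Lemma A.2 and the bound on $K_t$. The equality in (20) then gives
$$\dot K_t\le-c\sigma^2K_t+C\sigma^{-2}|\dot m_t|^2\qquad\text{on }[t_1,1].$$
Grönwall's lemma proves (8).

**Step 3: The interpolant.** Let $t\in[1/2,1)$, $c_t=\cos(\pi t/2)$, $s_t=\sin(\pi t/2)$ and $\Phi(y)=\mathbb E[\nabla\phi(y+s_tX)]$. Since $\mathbb EZ=0$,
$$\tfrac2\pi\dot m_t=c_t\,\mathbb E[\nabla\phi(I_t)X]-s_t\,\mathbb E\big[(\Phi(c_tZ)-\Phi(0))Z\big].$$
We have $|\nabla\Phi(y)|\le C\langle y\rangle$. This is immediate if $\nabla\phi$ is Lipschitz. If the data density $p$ has finite Fisher information, put the derivative on $p$ and use $\int\langle x\rangle|\nabla p|<\infty$.

Hence $|\dot m_t|\le Cc_t\le C(1-t)$, and the integral in (8) is $O(\sigma^{-6})$. ∎

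## Appendix E. Proof of Proposition 3.2

**(a)** The hypotheses are immediate. Here $\mathcal Z_\theta<\infty$ exactly on the open set $\theta>0$. The minimizer of $\Lambda_{m_t}$ is thus a critical point, so $p_t^*$ has moment $m_t$ and maximizes the entropy.

Let $s<1$. The variance $v_t$ of $I_t$ decreases from $1$ to $s^2$, and
$$m_t=v_t/2+6(1-e^{-v_t/2}).$$
So $\dot m_t\le0$, $m_t<7$ and $m_1\le\frac72s^2$. Since $\phi''\ge7-\phi$, every solution satisfies
$$G(p_t)\lambda_t=\dot m_t-\sigma^2\,\mathbb E[\phi''(X_t)]<0.$$
On $[4.4,5]$ we have $\sin x<-0.9$, so $\phi'(x)=x+6\sin x<0$. The drift $\lambda_t\phi'$ is therefore positive on this interval.

Consider the event that $X_0>5$ and $\sqrt2\sigma\sup_{t\le1}|W_t|<0.3$. Its probability $\varpi>0$ depends only on $\sigma$. On this event $X_t$ never reaches $4.4$, because a downward crossing of $[4.4,5]$ needs a noise increment of size at least $0.6$.

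Since $\phi\ge x^2/2$, we obtain $m_t\ge9\varpi$ for all $t\in\mathcal T$. If $s^2\le\varpi$, this fails near $t=1$. Hence $T_*<1$, and Theorem 3.1(c) gives $H(p_t)\to-\infty$.

**(b)** Choose $\kappa$ with $\kappa>\sigma^2q(q-1)(m_0+\kappa)^{1-2/q}$. By Hölder's inequality, a solution on $[0,T]$ would satisfy
$$G(p_t)\lambda_t=\kappa-\sigma^2q(q-1)\,\mathbb E|X_t|^{q-2}>0.$$
So $\lambda_t>0$ almost everywhere. For $R\ge2$, the event that $X_0>R$ and $\sqrt2\sigma\sup_{t\le T}|W_t|\le1$ has positive probability. On it, $Y_t=X_t-\sqrt2\sigma W_t$ increases and satisfies $\dot Y_t\ge q\lambda_t(Y_t/2)^{q-1}$. Integrating gives
$$0<Y_T^{2-q}\le R^{2-q}-q(q-2)2^{1-q}\int_0^T\lambda_t\,dt.$$
The right side is negative for large $R$, a contradiction. ∎
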